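# Bounded-Memory Control of Partially Observable Probabilistic Timed Automata Can Require Triply Exponential Clock Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norman, Parker and Zou proved that integer delays preserve optimal values in closed, diagonal-free partially observable probabilistic timed automata that reset only non-zero clocks. Their theorem allows strategies unlimited memory. We determine how far it extends to controllers with a fixed number of memory modes. We construct automata that meet all of its hypotheses, with five bounded clocks and size polynomial in $n$ (constants in binary), in which a memoryless controller reaches the goal almost surely. Yet every memoryless controller whose delays are multiples of $1/N$, for some $N\le 2^{2^{2^n}}$, succeeds with probability at most $2^{-n}$. Only two locations are indistinguishable, and similar automata exist for every memory bound. For bounded clocks and almost-sure reachability, three exponentials are also enough whenever some time grid suffices. In the same setting, deciding whether a controller with given memory exists, in dense time or on some grid, is 2EXPTIME-complete. With unbounded, exactly observed clocks, both questions are undecidable.

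## 1 Introduction

A controller for a real-time system usually sees only part of the system's state, and it runs on a device with limited memory and a clock of limited precision. Synthesis techniques need to account for all three limitations.

Norman, Parker and Zou [19, 20] introduced *partially observable probabilistic timed automata* (POPTAs), in which clocks are visible but locations may be hidden. Their analysis rests on a *digital clocks* theorem: if a POPTA is closed and diagonal-free and resets only non-zero clocks, then restricting to integer delays leaves optimal reachability probabilities and expected rewards unchanged. This yields a finite partially observable Markov decision process (POMDP).

Quantitative questions about POMDPs are undecidable, and a standard remedy is to search only among controllers with a given number of memory modes [2, 9, 17]. One would therefore like a digital clocks theorem that also preserves memory. Under full observation there is one, because the digital model is a finite Markov decision process and so has a memoryless optimal strategy [18]. Under partial observation, one might hope that a moderately finer time grid would do.

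We show that it does not, and determine how fine the grid must be. Say that a controller has *resolution* $N$ if its delays are multiples of $1/N$. Constants are written in binary throughout.

- **Lower bound (Theorem 1).** For every memory bound $k$, there are POPTAs satisfying the hypotheses of [19] in which $k$ modes achieve probability 1, but need triply exponential resolution to achieve even an exponentially small probability. For $k=1$, just two locations share an observation. With one more bit of memory, integer delays achieve probability 1.
- **Upper bound (Theorem 2).** If clocks are bounded and $k$ modes achieve probability 1 at some resolution, then they do so at a triply exponential one.
- **Complexity (Theorem 3).** If clocks are bounded, it is 2EXPTIME-complete to decide whether $k$ modes achieve probability 1, either in dense time or at some resolution.
- **Both restrictions are needed (Theorem 4).** With unbounded clocks, these problems are undecidable. With "probability above $1/2$" in place of "probability 1", the resolution has no computable bound.

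The cause is that an observable clock can carry information. By choosing when a clock is reset, a controller leaves a note for itself. Hidden locations let the automaton check that the notes are used consistently, and it can then force the controller to use a great many different ones.

**Related work.** Digital clocks originate in [16] and were extended to probabilistic models in [18]. Whether some sampling rate preserves the behaviour of a timed system is studied in [1, 7]. For the languages considered in [1], a rate finer than 1 is needed only in the presence of strict guards, which our automata do not have.

The closest work on bounded controllers is by Peter and Finkbeiner [22], building on Bouyer et al. [6]. Their plants are non-probabilistic, and their controllers are timed automata with clocks of their own. Bounding only the number of controller locations leaves synthesis undecidable, while also fixing the granularity makes it NEXPTIME-complete. In the model of [19], the controller reads the plant's clocks and chooses all delays. We know of no earlier bounds on resolution or complexity for fixed-memory control in that model.

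We borrow several ideas. Storing memory in the environment is known from reinforcement learning [21]. Treating a forgetful player as a fixed oracle comes from multi-prover proofs [11]. Our hardness proof and our use of types and trees follow the pattern of work on guarded logics [13, 14], including their finite models [3, 4, 5]. We argue directly because we need an explicit bound on the size of an ordered model. The comparison of one-way and two-way chains, and its link to repeated bisection, appears for register games in [10].

## 2 Partially Observable Probabilistic Timed Automata

We recall the model of [19], without rewards, and then define controllers. A *clock constraint* over a finite non-empty set $X$ of clocks is a conjunction of inequalities $x\le c$ and $x\ge c$, with $x\in X$ and $c\in\mathbb N$. All constraints are therefore closed and diagonal-free.

**Definition 1 (POPTA).** A POPTA $\mathsf P$ consists of:

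- finite sets $L$ of locations, $X$ of clocks and $A$ of actions, and an initial location $\bar l$;
- clock constraints $\mathit{inv}(l)$ and $\mathit{enab}(l,a)$;
- rational distributions $\mathit{prob}(l,a)$ over $2^X\times L$;
- an observation $\mathit{obs}(l)$ for each location, and a set of *goal* observations.

Locations with the same observation have the same invariant and enabling conditions. No other location has the observation of $\bar l$.

A state is a pair $(l,v)$, where the valuation $v\in\mathbb R_{\ge0}^X$ satisfies $\mathit{inv}(l)$. The initial state is $(\bar l,\mathbf 0)$, and the observation in $(l,v)$ is $(\mathit{obs}(l),v)$. A delay $t\ge0$ is enabled if $v+t$ satisfies $\mathit{inv}(l)$, and leads to $(l,v+t)$. An action $a$ is enabled if $v$ satisfies $\mathit{enab}(l,a)$. It resets the clocks in $Y$ and moves to $l'$ with probability $\mathit{prob}(l,a)(Y,l')$. As usual, we assume that actions enabled in reachable states do not lead to violated invariants.

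We call $\mathsf P$ *admissible* if no reachable transition resets a clock whose value is zero. These are the POPTAs covered by [19, Theorem 1]. We call $\mathsf P$ *bounded* if every invariant bounds every clock from above. Its size $|\mathsf P|$ counts constants and probabilities in binary.

**Definition 2 (Controller).** A *$k$-controller* has modes $1,\dots,k$ and starts in mode 1. It maps its mode and the current observation to a discrete distribution over pairs consisting of an enabled delay or action and a next mode. It is *deterministic* if all these distributions are point masses. It has *resolution* $N$ if all its delays are multiples of $1/N$, and *finite resolution* if this holds for some positive integer $N$. It is *winning* if it reaches a goal observation with probability 1.

The 1-controllers are the memoryless strategies. For bounded POPTAs, the $k$-controllers of resolution 1 are the $k$-mode strategies of the digital clocks semantics. A controller may also *stall*, that is, choose delays for ever without taking another action.

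## 3 A Lower Bound on the Clock Resolution

**Theorem 1.** *For all $n,k\ge1$ there is a bounded, admissible POPTA with five clocks and size polynomial in $n$ and $k$ such that:*

1. *some deterministic $k$-controller of finite resolution is winning;*
2. *every $k$-controller of resolution $N\le2^{2^{2^n}}$ reaches the goal with probability at most $2^{-n}$;*
3. *some deterministic $2k$-controller of resolution 1 is winning.*

*One observation is shared by $2k$ locations, and every other location has its own observation.*

We first develop two building blocks, and then combine them to simulate a Turing machine.

**Register programs.** A *register program* has registers $r_1,\dots,r_q$ with values in a real interval $[0,U]$, where $U\in\mathbb N$. All start at 0. Its instructions are finite choices made by the controller, random branches, and

$$\textsf{write } r_i\in[\theta,\theta'],$$

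in which the controller selects the new value of $r_i$. Each of $\theta,\theta'$ has the form $c$ or $r_h+c$ with $c\in\mathbb N$, and the program must ensure that $\theta\le\theta'\le U$. We write $r_i:=\theta$ when $\theta'$ is $\theta$. There are two terminal instructions, *goal* and *fail*.

**Lemma 1.** *A register program can be implemented, in polynomial time, by a bounded, admissible POPTA with $q+1$ clocks, with the following properties.*

1. *Between instructions, the clock valuation is an injective function of the register contents.*
2. *Under a controller of resolution $N$, all register values are multiples of $1/N$.*
3. *Any rule that resolves choices and writes from the current instruction and register contents is realised by a deterministic memoryless controller. This controller has resolution $N$ if the rule writes only multiples of $1/N$.*

*Proof.* Use clocks $z,x_1,\dots,x_q$, and put $o_i=i(U+1)$ and $T=(q+1)(U+1)$. Choices and random branches take place in locations with invariant $z\le0$ and reset nothing.

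A write takes one *round* of duration $T$, measured by $z$, at the end of which $z$ is reset. During the round, $x_1,\dots,x_q$ are reset in order, each from its own location. Resetting $x_i$ when $z=o_i+r$ gives $r_i$ the value $r$. Every register other than the one being written is treated as $r_h:=r_h$. A preliminary round sets all registers to 0. Between rounds we thus have $z=0$ and $x_i=T-o_i-r_i$.

Consider the location that resets $x_i$. There, $x_h=z+T-o_h-r_h$ for $h\ge i$, and $x_h=z-o_h-r_h$ for $h<i$. Hence each of the conditions $z-o_i\ge\theta$ and $z-o_i\le\theta'$ is a non-strict comparison of one clock with a natural number. Take the first as the enabling condition and the second as the invariant. The invariant holds on entry, since then $z<o_i$.

Successive resets of $x_i$ are between $T-U>0$ and $T+U$ time units apart, and its first reset is at time $o_i>0$. In *goal* and *fail*, all clocks are reset once per time unit. So only non-zero clocks are reset, and we may add the bound $2T$ on every clock to every invariant.

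Claims 1 and 2 follow from the encoding. For claim 3, the equations above recover the register contents from the observation. The controller computes the intended reset time, waits if that time has not yet come, and otherwise acts. ∎

**Queries.** Partial observation enters through one further instruction. Fix a finite set $\Gamma$ of answers. For $\gamma\in\Gamma$, the instruction $\textsf{query}(\gamma)$ takes no time and proceeds as follows.

1. Draw $\xi\in\{1,\dots,k\}$ uniformly.
2. Pass through an observable location $\mathit{show}_{\xi,\gamma}$.
3. Enter a location $\mathit{ask}_{\xi,\gamma}$. All $k|\Gamma|$ of these share one observation, and all actions $(\xi',\gamma')$ are enabled in them.

The query is *passed* if the controller plays $(\xi,\gamma)$. Any other action leads to *fail*. The purpose of $\xi$ is to fill the controller's memory, so that it must recover $\gamma$ from the clocks.

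**Lemma 2.** *For every $k$-controller there is a function $F$ from valuations to $\Gamma$ such that, after any history, a query for $\gamma\ne F(v)$ started at valuation $v$ is passed with probability at most $1/2$. Conversely, for any $F$, a deterministic $k$-controller can pass all queries with $\gamma=F(v)$.*

*Proof.* Fix $v$. Let $\pi_m(\xi,\gamma)$ be the probability that the controller's next action is $(\xi,\gamma)$ when it enters an $\mathit{ask}$ location in mode $m$. This does not depend on which $\mathit{ask}$ location it is. A query for $\gamma$ is passed with probability at most

$$\lambda(\gamma)=\frac1k\sum_\xi\max_m\pi_m(\xi,\gamma).$$

We have $\sum_\gamma\lambda(\gamma)\le\frac1k\sum_m\sum_{\xi,\gamma}\pi_m(\xi,\gamma)\le1$, so we may take $F(v)$ to maximise $\lambda$. For the converse, the controller stores $\xi$ in its mode and answers $(\xi,F(v))$. ∎

**Example 1.** Let $k=1$. Draw $\gamma\in\{0,1,2\}$ uniformly and visibly, execute $\textsf{write } r\in[0,1]$, and go to *goal* if $\textsf{query}(\gamma)$ is passed. A memoryless controller wins by writing $\gamma/2$. At resolution 1 only two values can be written, and a memoryless controller succeeds with probability at most $2/3$.

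**Machines.** We use alternating Turing machines in the following form. A *machine* $M$ has a width $W=2^n$, an alphabet $\Sigma=\{0,1\}^g$ containing distinct symbols $\#,\square,\mathit{acc},\mathit{rej}$, and rules $f_{e,u}:\Sigma^3\to\Sigma$ for $e,u\in\{0,1\}$.

A configuration is a word $C[0..W{+}1]$ with $\#$ at both ends. Initially all other cells contain $\square$. In each step the existential player picks $e$, the universal player then picks $u$, and each cell $i\in\{1,\dots,W\}$ becomes $f_{e,u}(C[i-1],C[i],C[i+1])$. A computation stops when $C[1]$ is $\mathit{acc}$ or $\mathit{rej}$.

We say that $M$ has *depth* $\ell$ if every computation stops, rejecting computations have fewer than $\ell$ steps, and accepting computations have at least $2\ell$ steps. Then no computation repeats a configuration, and one of the two players can force its preferred outcome. Accordingly, $M$ *accepts* or *rejects*.

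**The construction.** The program $\mathsf P(M,k)$ has registers $\mathit{lo},\mathit{hi},b,j$, with $U=g(W+2)$, and uses queries with $\Gamma=\{0,1\}$. A number in $[0,1]$ will serve as the name of a configuration, and $j$ as the address of one of its bits. Put

$$\eta=\frac{2^{-n}}{14g},\qquad \delta=\frac{2^{-n}\eta}{4}.$$

The program is as follows.

0. Set $\mathit{lo}:=0$ and $\mathit{hi}:=1$, and go to line 2.
1. The controller picks $e$, and then a fair coin picks $u$. If $u=0$, set $\mathit{hi}:=b$; otherwise set $\mathit{lo}:=b$. The register just assigned holds the *previous name*.
2. Execute $\textsf{write } b\in[\mathit{lo},\mathit{hi}]$, giving the *current name*. The controller declares whether it is *final*.
3. With probability $1-\delta$, go to line 4. Otherwise go to *goal* if the name is final, and to line 1 if not.
4. Set $j:=0$. For each $h<n$, with probability $1/2$ set $j:=j+g2^h$. Now $j=g(i-1)$ for a uniformly random $i\in\{1,\dots,W\}$.
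5. The controller makes a *legal claim*, as defined below.
6. Choose one bit $\gamma$ of the claim uniformly. Copy the name it concerns into $b$, put its address in $j$, and set $\mathit{lo}:=0$ and $\mathit{hi}:=0$.
7. Execute $\textsf{query}(\gamma)$. If it is passed, go to line 0.

A *claim* lists symbols $\alpha_{-1},\alpha_0,\alpha_1$ for cells $i-1,i,i+1$ under the previous name, and symbols $\beta,\beta_0,\beta_1,\beta_{W+1}$ for cells $i,0,1,W+1$ under the current name. It is *legal* if:

- $\beta=f_{e,u}(\alpha_{-1},\alpha_0,\alpha_1)$ and $\beta_0=\beta_{W+1}=\#$;
- $\beta_1\ne\mathit{rej}$, and $\beta_1=\mathit{acc}$ exactly when the name was declared final.

If line 2 was entered from line 0, the symbols $\alpha$ are omitted and we require $\beta=\square$ instead. Legality does not depend on $i$, and a legal claim always exists.

Bit $h\in\{0,\dots,g-1\}$ of cell $i'$ has address $gi'+h$, so line 6 either adds a constant to $j$ or assigns it a constant. The values $e,u$, the declaration and the claim are kept in the location until the query begins. By Lemma 1, $\mathsf P(M,k)$ is bounded and admissible, has five clocks, and has size polynomial in $n$, $|\Sigma|$ and $k$.

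**Proposition 1.** *Let $M$ have width $2^n$ and depth $\ell\ge3$. In $\mathsf P(M,k)$:*

- *(a) if $M$ accepts, some deterministic $k$-controller of finite resolution is winning;*
- *(b) if $M$ rejects, every $k$-controller reaches the goal with probability at most $2^{-n}$;*
- *(c) every $k$-controller of resolution $N\le2^{\ell-1}$ reaches the goal with probability at most $2^{-n}$;*
- *(d) some deterministic $2k$-controller of resolution 1 is winning.*

*Proof.* An *attempt* begins at each visit to line 0. Its stage 0 consists of lines 0, 2 and 3, and each later stage consists of lines 1–3. Lines 4–7 form an *audit*.

**(a)** Fix a winning existential strategy. Its computations form a finite binary tree, of height $d$ say, whose nodes are the sequences $u_1\dots u_t$ of universal choices. The controller always writes the midpoint of $[\mathit{lo},\mathit{hi}]$. In stage $t$ this is $0.u_1\dots u_t1$ in binary, which identifies the node.

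The controller can therefore choose $e$, declare finality and make truthful claims using only the instruction and the registers. It answers a query with bit $j$ of the configuration at the node named by $b$, as in Lemma 2. Every audit is passed, and every attempt reaches the goal with probability at least $\delta^{d+1}$. So the controller is winning, and it has resolution $2^{d+1}$.

**(d)** The controller writes 0, declares it final, makes any legal claim, and stores both $\xi$ and $\gamma$ in its mode. Every audit is passed, and every attempt reaches the goal with probability $\delta$.

**(b) and (c).** Fix a $k$-controller. The valuation at line 7 depends only on $b$ and $j$. So the function $F$ of Lemma 2 assigns to each name $y\in[0,1]$ a word $C_y\in\Sigma^{W+2}$.

Call a stage *correct* if the controller does not stall in it and, for every $i$, the claim that agrees with these words is legal. Otherwise call it *faulty*. If stages $0,\dots,t$ are correct and have names $b_0,\dots,b_t$, then $C_{b_0},\dots,C_{b_t}$ is an initial part of a computation of $M$. In particular, the names are distinct, and $b_t$ is not final unless $t\ge2\ell$.

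Call an attempt *lost* if it reaches *fail* or never ends. Suppose that a faulty stage is audited. With probability at least $2^{-n}$, the audit selects an $i$ for which the truthful claim is illegal. The claim made then contains a false bit, which is chosen with probability at least $1/(7g)$. By Lemma 2, the attempt is therefore lost with probability at least $\eta$.

Now fix the history up to the start of an attempt. Consider the *unaudited* process, in which line 3 never chooses line 4. Let $\varepsilon_t$ be the probability that stage $t$ is the first faulty stage in this process. We claim that

$$\sum_{t<\ell}\varepsilon_t\ge2^{-\ell}.\tag{1}$$

It suffices to give a rule for choosing the bits $u$, depending on the past, that forces a faulty stage among stages $0,\dots,\ell-1$. The fair coins follow any such rule with probability at least $2^{-\ell}$.

For (b), use a winning universal strategy. If these stages were all correct, one of them would name a rejecting configuration, which legality forbids.

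For (c), let $\nu_t$ count the multiples of $1/N$ that lie in $[\mathit{lo},\mathit{hi}]$ at line 2 of stage $t$ and differ from $b_0,\dots,b_{t-1}$. As long as all stages are correct, $b_t$ is one of them. The rule keeps the side of $b_t$ that contains fewer of them, so $\nu_{t+1}\le(\nu_t-1)/2$. If all $\ell$ stages were correct, we would have $\nu_{\ell-1}\ge1$ and hence $N+1=\nu_0\ge2^\ell-1$. This contradicts $N\le2^{\ell-1}$ and $\ell\ge3$, and proves (1).

In the real attempt, a faulty stage occurs with probability $E=\sum_t\delta^t\varepsilon_t$. By (1), $E\ge(\delta/2)^\ell\ge\delta^{2\ell}$. Let $G$ and $\Lambda$ be the probabilities that the attempt reaches the goal and that it is lost. The first faulty stage either stalls or is audited with probability $1-\delta$, so

$$\Lambda\ge(1-\delta)\eta E\ge\eta E/2.$$

To reach the goal, the attempt must escape the audit of its first faulty stage, or else escape the audits of at least $2\ell+1$ correct stages. Hence

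$$G\le\delta E+\delta^{2\ell+1}\le2\delta E\le\frac{4\delta}{\eta}\Lambda=2^{-n}\Lambda.$$

Average over histories and sum over attempts. At most one attempt in a run is lost, so the goal is reached with probability at most $2^{-n}$. ∎

*Proof of Theorem 1.* Take a machine of width $W=2^{n+1}$, over a fixed alphabet, that ignores $e$ and $u$, counts through all $W$-bit numbers, and accepts. It has depth $\ell=2^{2^n}+1$, since $2^W-1\ge2\ell$. Apply parts (a), (c) and (d) of Proposition 1. ∎

**Example 2.** Sometimes dense time suffices but no finite resolution does. Use a machine that alternates for ever between two configurations, and let a passed audit lead to *goal*. The midpoint controller is winning. Under a controller of resolution $N$, consider the coin outcomes in which $u=1$ throughout the first $N+2$ stages. Correct stages would then have strictly increasing names, so one of these stages is faulty. The attempt is thus lost with positive probability.

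## 4 Strategy Synthesis with Bounded Memory

By Example 2, there are two distinct synthesis problems.

**Definition 3 (Synthesis).** Given $\mathsf P$ and $k$, *dense synthesis* asks whether there is a winning $k$-controller. *Sampled synthesis* asks whether there is one of finite resolution.

**Theorem 2.** *There is a polynomial $p$ such that, if a bounded POPTA $\mathsf P$ has a winning $k$-controller of finite resolution, then it has one of resolution at most $2^{2^{2^{p(|\mathsf P|+\log k)}}}$.*

**Theorem 3.** *For bounded POPTAs and $k$ in binary, dense and sampled synthesis are 2EXPTIME-complete. Hardness holds for each fixed $k\ge1$ and admissible POPTAs with five clocks. It holds even under the promise that either a deterministic $k$-controller of finite resolution is winning, or every $k$-controller reaches the goal with probability at most $1/2$.*

**Upper bounds.** Appendix A proves Theorem 2 and membership in 2EXPTIME, without assuming admissibility. The proof has four steps.

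- **(A)** We describe a winning controller by a certificate that refers only to the order of the fractional parts of time stamps.
- **(B)** We express the search for a certificate as a game of doubly exponential size.
- **(C)** We unfold a winning strategy into a tree-shaped certificate and bound the length of its chains.
- **(D)** For sampled synthesis, we fold this tree into a finite certificate of triply exponential size.

**Hardness.** Every language in 2EXPTIME is decided by an alternating exponential-space Turing machine that halts on all branches [8]. Given an input, build it into the finite control and put the machine in the form of Section 3. The rules create the head in cell 1 when they see $\#\square\square$, and that cell never holds $\square$ again.

All computations stop in fewer than $\ell$ steps, for a doubly exponential $\ell\ge3$ that does not depend on the unused part of the tape. Choose a polynomially bounded $n\ge1$ such that $W=2^n$ provides enough space and $2^W>2\ell$. Make the machine count through all $W$-bit numbers before accepting. The resulting $M$ has depth $\ell$, and $\mathsf P(M,k)$ is computable in polynomial time. Parts (a) and (b) of Proposition 1 give the hardness claims of Theorem 3. ∎

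The obstacle is therefore not specific to uniform grids.

**Corollary 1.** *Fix $k$. Unless NEXPTIME = 2EXPTIME, no exponential-time algorithm turns each bounded, admissible POPTA into a finite POMDP and a unary number $k'$ such that the POPTA has a winning $k$-controller exactly when the POMDP has a winning $k'$-controller.*

*Proof.* The question about the POMDP is in NP. Guess the supports of the controller's distributions, and check that the goal is reachable from every state that can occur before the goal. ∎

## 5 Unbounded Clocks and Probability Thresholds

The upper bounds assume bounded clocks and probability 1. Neither assumption can be dropped. Recall that the dense-time semantics of [19] reveals the exact value of a clock, however large it is.

**Theorem 4.** *Fix $k\ge1$.*

1. *For admissible POPTAs with four clocks, not necessarily bounded, dense and sampled synthesis are $\Sigma^1_1$-hard, and hence undecidable.*
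2. *Consider bounded, admissible POPTAs with two clocks in which some $k$-controller of finite resolution reaches the goal with probability above $1/2$. The least such resolution is not bounded by any computable function of the size.*

*Proof.* **1.** Let $\Gamma$ be a finite set of tiles with non-empty horizontal and vertical compatibility relations, and let $\gamma^*\in\Gamma$. It is $\Sigma^1_1$-complete to decide whether $\mathbb N^2$ has a tiling with $\gamma^*$ at $(0,j)$ for infinitely many $j$ [15].

Use clocks $z,x,x',y$. Time passes only in *ticks*, each of which waits until $z=1$ and then resets $z$ and possibly other clocks. This ensures admissibility.

The automaton first chooses one of the four tests below at random, which fixes $\Delta\in\{0,1\}$. It resets $x'$ at the first tick, resets $x$ after $\Delta$ further ticks, resets $y$ after $i$ further ticks, and then waits $j$ ticks. Zero further ticks means the same tick. Coin tosses generate $i$ and $j$, with full support on $\mathbb N$. At this point $y=j$, $x=i+j$ and $x'=i+\Delta+j$.

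Let $Q(\gamma)$ be a tick that resets $x'$, followed by $\textsf{query}(\gamma)$. Let $Q'(\gamma)$ be the same with $x$ reset instead. A passed query leads to *goal*. The tests are:

- $\Delta=0$. The controller names a tile $\gamma$, and a coin selects $Q(\gamma)$ or $Q'(\gamma)$.
- $\Delta=1$. The controller names a horizontally compatible pair $(\gamma,\gamma')$, and a coin selects $Q(\gamma)$ or $Q'(\gamma')$.
- $\Delta=0$. The controller names a vertically compatible pair $(\gamma,\gamma')$, and a coin selects either $Q(\gamma)$ or a tick followed by $Q(\gamma')$.
- $\Delta=0$, with $i$ fixed to 0. The controller takes as many further ticks as it wishes, followed by $Q(\gamma^*)$.

Given a winning $k$-controller, take $F$ from Lemma 2. Listing valuations in the order $(z,x,x',y)$, put

$$\tau(i,j)=F(0,\,i+j+1,\,0,\,j+1),\qquad\tau'(i,j)=F(0,\,0,\,i+j+1,\,j+1).$$

Every query that occurs with positive probability must agree with $F$. The first test gives $\tau=\tau'$. The next two show that $\tau$ is a tiling. The last shows that $\gamma^*$ occurs in column 0 at or above every row $j$.

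Conversely, given such a tiling, a controller reads the coordinates from the clocks and answers truthfully. In the last test it waits for the next occurrence of $\gamma^*$. This controller is winning and has resolution 1.

**2.** It is undecidable whether a probabilistic finite automaton with rational probabilities accepts some word with probability above $1/2$ (see [12]). Given one, take the one-register program in which the controller repeatedly either stops, or chooses a letter and executes $\textsf{write } r\in[0,1]$. Keep the state of the automaton as a hidden component of the location. Stopping leads to *goal* if that state is accepting, and to *fail* otherwise.

Nothing about the hidden component is observed before stopping. So a controller can exceed $1/2$ only if some word does. Conversely, a word of length $m$ is played by a memoryless controller that writes $t/(m+1)$ after the $t$th letter.

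For each $N$, the model at resolution $N$ is finite. Whether some $k$-controller exceeds $1/2$ in it is then decidable in the first-order theory of the reals. A computable bound on $N$ would therefore decide the original problem. ∎

## 6 Conclusions

The digital clocks theorem for POPTAs cannot be made to preserve memory. For bounded clocks and almost-sure reachability, a fixed memory bound can require triply exponential resolution, and never more when any finite resolution suffices. The corresponding synthesis problems are 2EXPTIME-complete. We have not determined how few clocks suffice for the lower bounds, or what the bounds become when the number of clocks is fixed and constants are written in unary.

## A Proof of Theorem 2 and of the Upper Bounds in Theorem 3

Fix $k$ and a bounded POPTA $\mathsf P$ with largest constant $c_{\max}$.

### (A) Certificates

A *domain* is a linearly ordered set $D$ with a least element, written 0. First suppose that $D\subseteq[0,1)$. A *position* over $D$ is a tuple $s=(l,m,\kappa,\varphi)$ consisting of a location, a mode, and maps

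$$\kappa:X\to\{0,\dots,c_{\max}\},\qquad\varphi:X\cup\{\mathit{now}\}\to D.$$

It represents the valuation

$$v_s(x)=\kappa(x)+\varphi(\mathit{now})-\varphi(x).$$

We require $v_s$ to be non-negative and to satisfy $\mathit{inv}(l)$. We also require $\varphi$ to be either non-constant or identically 0. One may think of $\varphi$ as recording the fractional parts of the current time and of the latest reset times.

Let $\mathrm{ph}(s)$ be the image of $\varphi$ together with 0. The initial position is $(\bar l,1,\mathbf 0,\mathbf 0)$. We write $s\sim s'$ if the two positions differ at most in their locations and these have the same observation.

A *move* over $D$ consists of a next mode together with one of the following:

- an action, for which resetting $x$ sets $\kappa(x):=0$ and $\varphi(x):=\varphi(\mathit{now})$;
- a pair $(j,p)\in\{0,\dots,c_{\max}\}\times D$, which stands for the delay $j+p-\varphi(\mathit{now})$, adds $j$ to every $\kappa(x)$, and sets $\varphi(\mathit{now}):=p$.

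If $\varphi$ is constant after a move, we replace it by $\mathbf 0$. Every enabled delay has exactly one such representation, and these rules reproduce the semantics of $\mathsf P$.

The comparison of $v_s(x)$ with an integer depends only on $\kappa(x)$ and on the order of $\varphi(\mathit{now})$ and $\varphi(x)$. The sign of a delay is determined similarly. So positions, enabled moves and successors make sense over any domain. They are preserved by every map that preserves 0 and is strictly increasing on the elements involved.

**Definition 4 (Certificate).** A *certificate* over $D$ is a set $R$ of positions that contains the initial one, together with a map $d:R\to\mathbb N$. Every non-goal $s\in R$ must have an enabled move $\mu(s)$ over $D$ with two properties:

- *safety:* for all $s'\in R$ with $s'\sim s$, every successor of $s'$ under $\mu(s)$ lies in $R$;
- *progress:* some successor of $s$ under $\mu(s)$ has a smaller value of $d$ than $s$.

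**Lemma 3.** *A winning $k$-controller yields a certificate. If the controller has finite resolution, the domain can be taken to be finite.*

*Proof.* The controller induces a Markov chain on positions over $[0,1)$. At resolution $N$, only multiples of $1/N$ occur. Let $R$ consist of the positions reached with positive probability, up to and including the first visit to the goal.

Let $d(s)$ be the length of a shortest path of positive probability from $s$ to the goal. Such a path exists because the controller is winning. Let $\mu(s)$ be its first move, which gives progress. The controller plays this move with the same probability at every $s'\sim s$, which gives safety. ∎

**Lemma 4.** *A certificate over a countable domain with bounded $d$ yields a winning $k$-controller. If the domain has a finite number $K$ of elements, the controller can be given resolution $4K^3$.*

*Proof.* We embed $D$ in $[0,1)$, preserving the order and 0, as a Sidon set. That is, the differences $p-p'$, over ordered pairs with $p\ne p'$, must be distinct modulo 1.

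For countable $D$, place the elements one at a time. Each must lie in a non-empty open interval and avoid finitely many values.

For $D=\{0,\dots,K-1\}$, map $i$ to $(2Ki^2+i)/(4K^3)$. A difference of numerators, $2K(i^2-j^2)+(i-j)$, lies strictly between $-2K^3$ and $2K^3$, so it is determined by its residue modulo $4K^3$. Reducing it modulo $2K$ gives $i-j$. When $i\ne j$, we then obtain $i+j$.

Now $v_s$ determines $\kappa$ and $\varphi$. If $v_s$ is integral, then $\varphi=\mathbf 0$. Otherwise, any non-integral $v_s(x)$ determines $\varphi(\mathit{now})$ by the Sidon property, and the remaining values follow.

Hence the positions of $R$ that match a given mode and observation are all equivalent under $\sim$. The controller picks one such $s$ uniformly and plays $\mu(s)$. Where there is no such non-goal position, it plays delay 0. By safety, the run stays in $R$ until it reaches the goal. By progress, from any position of $R$ the goal is reached within $\max d$ moves with probability at least $(p_{\min}/|L|)^{\max d}$, where $p_{\min}$ is the least positive transition probability. So the controller is winning. ∎

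### (B) Two games

Put $w=|X|+3$ and $S=|L|\,k\,(c_{\max}+1)^{|X|}w^{|X|+1}$. Then $S\ge w$, and a domain with at most $w$ elements carries at most $S$ positions. The number $S$ is singly exponential in $|\mathsf P|+\log k$.

A *type* $\tau$ consists of a domain with at most $w$ elements, called its *bag*, a set $R_\tau$ of positions over the bag, and a total preorder on $R_\tau$. There are at most $w(S+1)^S$ types up to isomorphism.

Two players, Builder and Spoiler, produce a sequence of types. Builder starts with a type whose bag is $\{0\}$ and which contains the initial position. In a round with type $\tau$, Spoiler picks a non-goal $s\in R_\tau$. Builder answers with the next type $\tau'$ and a move $\mu$ over its bag, subject to three conditions.

1. The bag of $\tau'$ is the ordered set $\mathrm{ph}(s)$, with at most one new element inserted above 0. A new element is one that has never been used before.
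2. The types $\tau$ and $\tau'$ agree, in both membership and preorder, on the positions over $\mathrm{ph}(s)$.
3. The move $\mu$ is enabled in $s$, is safe with respect to $R_{\tau'}$, and gives $s$ a successor that is strictly smaller than $s$ in $\tau'$.

A player who cannot move loses.

An *item* is an element or a position. It is *present* in a round if it belongs to that round's bag or set of positions. By conditions 1 and 2, the rounds in which an item is present form an interval.

A *thread* is a sequence $f_1,f_2,\dots$ of items of one kind, with rounds $r_1\le r_2\le\cdots$, such that $f_i$ and $f_{i+1}$ are both present in round $r_i$. It is *descending* if each $f_{i+1}$ is strictly smaller than $f_i$ in that round, and *ascending* if each is strictly larger.

In the *dense game*, the *forbidden* threads are the descending threads of positions. In the *sampled game*, ascending and descending threads of elements are forbidden as well. Builder wins an infinite play if it contains no infinite forbidden thread.

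**Lemma 5.** *If there is a certificate, Builder wins the dense game. If there is one over a finite domain, Builder wins the sampled game.*

*Proof.* Builder maintains an embedding $\iota$ of the current bag in $D$. The current type is the pullback along $\iota$ of $R$, preordered by $d$. When Spoiler picks $s$, Builder copies the move $\mu(\iota(s))$, adding a new element if that move uses a value outside $\iota(\mathrm{ph}(s))$. Conditions 1–3 then hold.

An item keeps its image for as long as it is present. A descending thread of positions therefore gives a strictly decreasing sequence in $\mathbb N$. An ascending or descending thread of elements gives a strictly monotone sequence in $D$. The first is always finite, and the second is finite if $D$ is. ∎

**Lemma 6.** *Both games can be solved in time $2^{\mathrm{poly}(S)}$. There is a number $H$ with $S<H\le2^{\mathrm{poly}(S)}$ such that, if Builder wins, Builder has a winning strategy under which every forbidden thread has fewer than $H$ items.*

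*Proof.* Replace each bag by its canonical copy $\{0,1,\dots\}$, and call the image of an item in this copy its *place*. The game is then played on a graph of size $2^{\mathrm{poly}(S)}$, whose edges record which elements are retained.

A nondeterministic Büchi automaton with $O(S)$ states recognises the plays that have an infinite forbidden thread. It guesses the kind of thread and its start, and stores the place of the current item. In each round it either keeps its item or moves to a strictly smaller one (larger, for an ascending thread). The resulting item must survive into the next round. The automaton accepts if it moves infinitely often. This is correct because a forbidden thread makes only finitely many steps in one round, and these can be merged by transitivity.

A Büchi automaton with $O(S)$ states has an equivalent deterministic parity automaton with $2^{O(S\log S)}$ states and $O(S)$ priorities [23]. The product is a parity game with $V=2^{\mathrm{poly}(S)}$ vertices. It can be solved in time $V^{O(S)}$, and the winner has a positional winning strategy [24].

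Fix such a strategy for Builder, and put $H=VS+2$. Suppose a forbidden thread has $H$ items. Then there are $i<j<H$ such that rounds $r_i$ and $r_j$ have the same product vertex, and $f_i$ and $f_j$ have the same place in these rounds. We cannot have $r_i=r_j$, since $f_i$ and $f_j$ would then be both equal and strictly ordered. Spoiler can therefore repeat the choices made between these two rounds for ever. This produces an infinite forbidden thread against a winning strategy, a contradiction. ∎

### (C) Unfolding a strategy

Fix a strategy as in Lemma 6. The finite plays consistent with it form a finitely branching tree whose nodes carry types. We take new elements introduced at different nodes to be distinct. Let $E$ be the set of all elements in the tree, and $R$ the set of all positions present at some node.

Each item $f$ is present on a connected set of nodes. Let $\mathrm{top}(f)$ be the highest of these, and call its distance from the root the *depth* of $f$. Each node is the top of at most one element. By condition 2, a position $s\in R$ is present exactly where the bag contains $\mathrm{ph}(s)$. So $\mathrm{top}(s)$ is the top of the unique deepest element of $\mathrm{ph}(s)$.

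The orders of the bags extend to a linear order on $E$, and the preorders of the types extend to a total preorder on $R$. To see this, assign rational values to items in breadth-first order. A node shares with earlier nodes only the items it inherits from its parent, on which the two types agree. Its new items can therefore be inserted as required.

For a non-goal $s\in R$, let $\mu(s)$ be Builder's answer when Spoiler picks $s$ at $\mathrm{top}(s)$. Let $\mathrm{next}(s)$ be a smaller successor given by condition 3. The move $\mu(s)$ is safe with respect to $R$, because every $s'\sim s$ in $R$ is present at the resulting child node.

**Lemma 7.** *Every sequence $s,\mathrm{next}(s),\mathrm{next}^2(s),\dots$ has fewer than $4^H$ terms. For the sampled game, so does every increasing sequence of elements in which consecutive terms are present at a common node.*

*Proof.* In both kinds of sequence, consecutive terms share a node. Suppose there are $4^H$ terms. Mark a term of least depth, keep the longer of the two blocks on either side of it, and repeat inside that block. This can be done $2H$ times.

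For at least $H$ of the marked terms, the kept block lies on the same side. Call $H$ of these $f_1,\dots,f_H$, taking the first $H$ in order of marking. They occur in the sequence either from left to right or from right to left, and their depths are non-decreasing. The terms strictly between $f_i$ and $f_{i+1}$ belong to the block in which $f_{i+1}$ was marked, so they are at least as deep as $f_{i+1}$.

These intermediate terms, together with $f_{i+1}$, thus cover a connected set of nodes whose highest node is $\mathrm{top}(f_{i+1})$. This set contains a node at which $f_i$ is present. Since $f_i$ is no deeper than $f_{i+1}$, the path from $\mathrm{top}(f_i)$ to that node passes through $\mathrm{top}(f_{i+1})$. So $f_i$ is present at $\mathrm{top}(f_{i+1})$, and $f_1,\dots,f_H$ is a thread along one branch.

For elements, this thread is ascending or descending, contrary to Lemma 6. For positions occurring from left to right, it is descending, again contrary to Lemma 6.

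In the remaining case, $f_i$ is obtained from $f_{i+1}$ by applying $\mathrm{next}$ repeatedly, each time to a position at least as deep as $f_i$. An element of $\mathrm{ph}(\mathrm{next}(s))\setminus\mathrm{ph}(s)$ is strictly deeper than $s$. Hence no element introduced along the way belongs to $\mathrm{ph}(f_i)$, and $\mathrm{ph}(f_i)\subseteq\mathrm{ph}(f_{i+1})$. Thus $f_1,\dots,f_H$ are distinct positions over $\mathrm{ph}(f_H)$, which contradicts $H>S$. ∎

Let $d(s)$ be the number of applications of $\mathrm{next}$ that lead from $s$ to a goal position. Then $(R,d)$ is a certificate over the countable domain $E$, with $d<4^H$. By Lemmas 3–5, a winning $k$-controller exists exactly when Builder wins the dense game. By Lemma 6, dense synthesis is in 2EXPTIME.

### (D) Folding the tree

**Lemma 8.** *If Builder wins the sampled game, there is a certificate over a domain of size at most $2^{2^{\mathrm{poly}(S)}}$.*

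*Proof.* Take the certificate $(R,d)$ from (C). For $e\in E$, let $B(e)$ be the bag at $\mathrm{top}(e)$. Let $h(e)$ be the greatest length of an increasing sequence as in Lemma 7 that ends in $e$. Then $h<4^H$, and $h$ is strictly increasing on every bag. Since 0 lies in every bag, it is the only element with $h=1$.

Next choose $\chi(e)\in\{0,\dots,w^2\}$, in breadth-first order, so that

$$\chi(e)\ne\chi(e'')\quad\text{for all } e'\in B(e)\setminus\{e\}\text{ and } e''\in B(e').\tag{2}$$

This is possible because there are at most $w^2$ such elements $e''$, all shallower than $e$.

The *label* of $e$ is $(h(e),\chi(e))$. Its *colour* $c(e)$ consists of:

- its label;
- the isomorphism class of the type at $\mathrm{top}(e)$;
- the list of labels of $B(e)$, in the order of that bag.

There are at most $(4^H(w^2+1))^{w+1}\cdot w(S+1)^S$ colours, which is within the stated bound. Order the colours that occur by their value of $h$, breaking ties arbitrarily. This gives a finite domain with least element $c(0)$. Since $c$ is strictly increasing on every bag, it preserves positions, enabled moves and successors within a bag.

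We claim the following.

> If $s,s'\in R$ and $c(s)\sim c(s')$, then there is $s''\in R$ with $s''\sim s$ and $c(s'')=c(s')$.

Let $e$ be the deepest element of $\mathrm{ph}(s)$. Since $\mathrm{ph}(s)\subseteq B(e)$, the colour of $e$ lists the labels of all members of $\mathrm{ph}(s)$. By (2), the colour of any other member omits the label of $e$. So $c(e)$ can be identified from the set $c(\mathrm{ph}(s))$, which equals $c(\mathrm{ph}(s'))$.

It follows that the deepest element $e^*$ of $\mathrm{ph}(s')$ has the same colour as $e$. The order isomorphism from $B(e^*)$ to $B(e)$ is therefore an isomorphism of types, and it preserves labels. Let $s''\in R$ be the image of $s'$ under it. Labels are distinct within a bag, so $s''$ is $s$ with its location replaced by that of $s'$. This proves the claim.

Now put $\bar R=c(R)$, and let $\bar d(\bar s)$ be the least value of $d$ on the preimages of $\bar s$ in $R$. For a non-goal $\bar s\in\bar R$, choose a preimage $s$ attaining this minimum and use the move $c(\mu(s))$.

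Progress holds because $\bar d(c(\mathrm{next}(s)))\le d(\mathrm{next}(s))<d(s)=\bar d(\bar s)$. For safety, let $\bar s'\in\bar R$ with $\bar s'\sim\bar s$. By the claim, $\bar s'=c(s'')$ for some $s''\sim s$ in $R$. The successors of $\bar s'$ under $c(\mu(s))$ are the images of the successors of $s''$ under $\mu(s)$, and the latter lie in $R$. Hence $(\bar R,\bar d)$ is a certificate. ∎

We can now finish both proofs. If a winning $k$-controller of finite resolution exists, then Builder wins the sampled game, by Lemmas 3 and 5. If Builder wins that game, then Lemmas 8 and 4 give a winning $k$-controller of resolution at most $2^{2^{\mathrm{poly}(S)}}$. Since $S$ is singly exponential in $|\mathsf P|+\log k$, this proves Theorem 2. By Lemma 6, it also places sampled synthesis in 2EXPTIME, which completes the proof of Theorem 3. ∎
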